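# SMSCross: Quasi-optimal tensor approximation from a single-mode sketch with four rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present SMSCross (Single-Mode-Sketch Cross), a randomized algorithm that computes a quasi-optimal Tucker, hierarchical Tucker or tensor train approximation of an arbitrary tensor. It contracts one mode with four Gaussian vectors, whatever the rank, and then reads about as many entries as are needed to store its output. For large Tucker problems two vectors suffice and one does not. A variant for rank $r$ uses a linear sketch of only about $r$ numbers. Lower bounds show that these counts are nearly optimal.

## 1. Introduction

A Tucker decomposition of rank $r$ approximates a tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ of order $d$ by
$$\mathcal C\times_1F_1\times_2\cdots\times_dF_d,\qquad \mathcal C\in\mathbb R^{r\times\cdots\times r},\quad F_i\in\mathbb R^{n\times r}.$$
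It stores $dnr+r^d$ numbers, and the truncated HOSVD [1] finds one whose error is within a factor $\sqrt d$ of optimal. The hierarchical Tucker (HT) and tensor train (TT) formats [2, 3] remove the term $r^d$.

Most fast algorithms for these formats are of two kinds. Sketching methods work for every tensor, but their sketches are at least as large as the decomposition. Cross methods read few entries, but can overlook a localized feature. The RTSMS algorithm of Hashemi and Nakatsukasa [4] combines the two kinds of access. It forms $\mathcal A\times_1\Omega$ for a Gaussian matrix $\Omega$ with about $1.5r$ rows, and returns to $\mathcal A$ only for a few fibers. The sketch dominates its cost. How large must the sketch be in such an almost single-pass method?

In this paper we show that the number of rows need not depend on the rank. Suppressing logarithms and the dependence on $d$ and $\varepsilon$, the results are as follows.

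- **Four rows suffice.** They are followed by $nr+r^d$ entries for Tucker, $nr+r^3$ for HT, and $nr^2$ for TT (for $r\le n$). In the Tucker case the error matches the HOSVD bound up to a factor $1+\varepsilon$ and an additive tolerance.
- **Two rows** suffice for TT, and for Tucker when $d\ge5$ or $n\ge r^4$. With one row, $nr^2$ entries are necessary.
- If the sketch may be any linear map, **about $r$ numbers** are necessary and sufficient, also for matrices.

There are two obstacles. A sketch this small must be reused for every pivot, so the residual comes to depend on it. Also, the rows of a mode-1 unfolding have $n^{d-1}$ entries, so we cannot afford to read even one.

Section 2 collects preliminaries and Section 3 reviews existing algorithms. Section 4 describes and analyzes SMSCross, and Section 5 proves the lower bounds.

## 2. Preliminaries

**Notation.** All norms are Frobenius norms unless marked otherwise. We scale $\mathcal A$ so that $\|\mathcal A\|\le1$. A crude bound suffices for this, because the tolerance $\mathrm{tol}$ enters the cost only through its logarithm. Arithmetic is exact.

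### 2.1 Unfoldings and tree formats

For $\alpha\subset D=\{1,\dots,d\}$, the unfolding $A_{(\alpha)}$ has its rows indexed by the modes in $\alpha$. We write $A=A_{(1)}$, with columns $a_j$. The tensor $\mathcal A\times_1\Omega$ has unfolding $\Omega A$, and each row of $\Omega$ counts as one *contraction*.

A *format* is a family $\mathsf T$ of nonempty proper subsets of $D$, containing $\{1\}$, any two of which are nested or disjoint. These sets form a tree under the root $D$, and $|\mathsf T|\le2d$. A tensor has *rank at most $r$* if its $\alpha$-unfolding does for every $\alpha\in\mathsf T$. Let $\mathcal A_*$ be a best such approximation to $\mathcal A$, and put
$$\mathrm{opt}=\|\mathcal A-\mathcal A_*\|,\qquad \tau=\mathrm{opt}^2+\mathrm{tol}^2.$$

If node $\alpha$ has $c_\alpha$ children and $f_\alpha$ modes that lie in no child, the storage is
$$p(r)=n^{f_D}r^{c_D}+\sum_{\alpha\in\mathsf T}n^{f_\alpha}r^{c_\alpha+1}.$$
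The singletons give Tucker, with $p(r)=dnr+r^d$. A binary tree gives HT, with $p(r)\le dnr+dr^3$. The sets $\{1,\dots,i\}$ give TT, with $p(r)\le dnr^2$.

Truncating a tensor by the hierarchical SVD gives rank at most $r$, with error at most $\sqrt{|\mathsf T|}$ times the optimum [1, 2, 3].

The symbol $\tilde O$ hides a polynomial in $d$, $1/\varepsilon$ and $\log(2r/\mathrm{tol})$, whose degree depends only on $\max_\alpha c_\alpha$. It hides no dependence on $n$.

### 2.2 Nested subspaces

We maintain subspaces $U_\alpha\subset W_\alpha$. Here $W_\alpha$ is the tensor product of the spaces $U_\beta$ of the children of $\alpha$ with $f_\alpha$ copies of $\mathbb R^n$. Let $P_\alpha$ and $\Pi_\alpha$ be the orthogonal projectors onto $U_\alpha$ and $W_\alpha$, and let $Q_1=I-P_1$. As operators on tensors the $P_\alpha$ commute, and their product is $\mathcal P:=\Pi_D$.

Order $\mathsf T$ with $\{1\}$ first and with children before parents. Put $\mathcal B^\alpha=\big(\prod_{\beta<\alpha}P_\beta\big)\mathcal A_*$. Each earlier node is contained in $\alpha$ or disjoint from it, so $B^\alpha_{(\alpha)}$ has rank at most $r$. Its columns lie in $W_\alpha$. Let the columns of $V_\alpha$ be an orthonormal basis of its row space, and put
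$$y_\alpha=\|(\Pi_\alpha-P_\alpha)A_{(\alpha)}V_\alpha\|^2.$$

**Lemma 2.1.** $\|\mathcal A-\mathcal P\mathcal A_*\|^2\le\mathrm{opt}^2+\sum_{\alpha\in\mathsf T}y_\alpha$.

*Proof.* The tensors $\mathcal D^\alpha=(I-P_\alpha)\mathcal B^\alpha$ sum to $\mathcal A_*-\mathcal P\mathcal A_*$. They are orthogonal to each other and to $\mathcal P\mathcal A_*$. Hence
$$\|\mathcal A-\mathcal P\mathcal A_*\|^2-\mathrm{opt}^2=\sum_\alpha\big(2\langle\mathcal A,\mathcal D^\alpha\rangle-\|\mathcal D^\alpha\|^2\big).$$
Since $D^\alpha_{(\alpha)}=(\Pi_\alpha-P_\alpha)D^\alpha_{(\alpha)}V_\alpha V_\alpha^T$, we have $\langle\mathcal A,\mathcal D^\alpha\rangle\le\sqrt{y_\alpha}\,\|\mathcal D^\alpha\|$. So each summand is at most $y_\alpha$. $\square$

### 2.3 Projection from entries

Let $P$ be an orthogonal projector of rank $q$, and let $\Lambda$ be a positive integer. Draw $\Lambda q$ independent indices $i_l$ with probabilities $P_{ii}/q$, and set
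$$\mathrm{Proj}(P,x,\Lambda)=\frac1\Lambda\sum_l\frac{x_{i_l}}{P_{i_li_l}}Pe_{i_l}.$$
Computing the first two moments of one summand gives
$$\mathbb E\,\mathrm{Proj}(P,x,\Lambda)=Px,\qquad \mathbb E\|\mathrm{Proj}(P,x,\Lambda)-Px\|^2\le\|x\|^2/\Lambda.\tag{2.1}$$

### 2.4 Sampling in continuous time

Take a unit-rate Poisson process of triples (time, mark $z$, height $u>0$). We say that $z$ *fires at rate* $\lambda(z)$ if the *events* are the points with $u\le\lambda(z)$. The rate may depend on the past. Let $H$ be the rate integrated over all times and marks. We use three standard facts [5].

- **(P1)** The expected sum of a nonnegative predictable quantity over the events equals its expected integral against the rate.
- **(P2)** With finitely many marks, a history of events $(s_l,z_l)$ has density $e^{-H}\prod_l\lambda_{s_l}(z_l)$.
- **(P3)** The probability that $H\le\mu$ while more than $C\mu$ events occur is at most $1/C$. This follows from (P1) by stopping when $H$ reaches $\mu$.

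## 3. Existing randomized and cross algorithms

### 3.1 Sketching algorithms

Randomized STHOSVD [6] sketches the long side of each unfolding. The one-pass methods [7–10] recover the approximation from a linear sketch alone, which must therefore be at least as large as the dimension of the model.

RTSMS [4] sketches the short side, and requires the rows of $\Omega A$ to span the dominant row space. This takes at least $r$ rows, even if $\Omega$ is sparse. The error bound stated in [4] concerns a version with a second Gaussian sketch, and contains a product over the modes.

### 3.2 Cross algorithms

Cross approximation [11–13] and methods based on sampled projections [14] use entries only. A method that reads a small fraction of the entries and nothing else will usually miss a single nonzero entry at a random position. It therefore cannot be quasi-optimal for all tensors.

### 3.3 Algorithms that reuse a small sketch

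The closest earlier method is IterativeCUR [15] for matrices. It downdates one small sketch and performs well with as few as five products. Its authors note that the resulting dependence makes strong guarantees difficult. The sketched implementation of randomly pivoted LU [16] in [17] avoids the dependence by reserving an independent block for each pivot, so its sketch grows with the rank. Applied to $A_{(1)}$, both methods read at least $rn^{d-1}$ entries.

Several ingredients below are borrowed. Sampling by residual norms is from [18, 19], and repeated Monte Carlo projection of a residual is as in [20]. Thinning is from [21], and rejection sampling of pivots is used in [22]. The short sketch in Section 4.3 uses precision sampling [23] and CountSketch [24]. Adaptive sampling is simulated from much larger linear sketches in [25].

## 4. SMSCross

SMSCross enlarges the subspaces $U_\alpha$ in sweeps, and refines an approximation $\mathcal L$ after each sweep. The sketch serves only to locate the large parts of the residual $\mathcal R=\mathcal A-\mathcal L$.

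Let $\rho_j$ be the columns of $R_{(1)}$. The tensor $\mathcal L$ always lies in the range of $\mathcal P$, so $Q_1\rho_j=Q_1a_j$. The parameters are
$$\Lambda=\lceil10^4d/\varepsilon^2\rceil,\qquad b=4d\Lambda rJ,\qquad k=\lceil C_1db(\Lambda+J)\rceil=\tilde O(r).$$
Here $J$ is the least positive integer with $2^{J-1}\ge\Lambda b/\mathrm{tol}^2$, and $C_1$ is a large absolute constant. Let $G,G'\in\mathbb R^{2\times n}$ be independent standard Gaussian matrices.

**Rates for the first mode.** We would like to select $a_j$ according to $\|Q_1a_j\|^2$. This norm may be concentrated in one entry, so it cannot be estimated cheaply. We use $GQ_1a_j=G\rho_j-GP_1\rho_j$ instead, and estimate the last term from a few entries.

Let $P'$ project onto the row space of $GP_1$. Let $h$ be the coordinatewise median of $O(\log k)$ independent copies of
$$GP_1\,\mathrm{Proj}\big(P',\rho_j,\lceil16\|GP_1\|^2\rceil\big),$$
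with $h=0$ if $GP_1=0$. Denote the random seed of $h$ by $\zeta$, and put $\nu=GP_1\rho_j-h$. By (2.1) and Chebyshev's inequality, each coordinate of each copy errs by more than $\|\rho_j\|/\sqrt2$ with probability at most $1/8$. Hence
$$\mathbb P_\zeta(\|\nu\|>\|\rho_j\|)\le k^{-4}.\tag{4.1}$$
Let $\bar\nu=\nu$ if $\|\nu\|\le\|\rho_j\|$, and $\bar\nu=0$ otherwise. The mark $(j,\zeta)$ fires at rate
$$\lambda=\tfrac12\|GQ_1a_j+\bar\nu\|^2.\tag{4.2}$$

**Rates for the other nodes.** Let $\ell_i=(P_1)_{ii}$. Call the entry $(i,j)$ of $R_{(1)}$ *flat* if $\rho_j(i)^2\le\Lambda\ell_i\|\rho_j\|^2$. This entry fires at rate
$$\lambda=\rho_j(i)^2\ \text{ if it is flat},\qquad \lambda=0\ \text{ otherwise}.\tag{4.3}$$

> **Algorithm 1 (SMSCross).** Inputs are the sketch, access to entries, $\mathsf T$, $r$, $\varepsilon$ and $\mathrm{tol}$.
>
> 1. Set $\mathcal L=0$ and all $U_\alpha=\{0\}$.
> 2. For $t=0,\dots,J-1$, perform Steps 3–6 (sweep $t$).
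> 3. Let $\mathcal R=\mathcal A-\mathcal L$, without forming it.
> 4. Run the rates (4.2) for time $2^t$. At each event, add $a_j$ to $U_1$.
> 5. For each remaining $\alpha\in\mathsf T$ in order, run the rates (4.3) for time $2^t$. At each event, add $\mathrm{Proj}(\Pi_\alpha,c,1)$ to $U_\alpha$, where $c$ is the column of $R_{(\alpha)}$ through the entry.
> 6. Update $\mathcal L:=\mathcal L+\mathrm{Proj}(\mathcal P,\mathcal R,\Lambda)$.
> 7. After the sweeps, reset $\mathcal L=0$ and repeat Steps 3 and 6 $J$ times.
> 8. Return $\mathcal L$ and its truncation $\hat{\mathcal A}$ to rank $r$.

Section 4.2 explains how the events are generated. The algorithm jumps to Step 7 if some $\dim U_\alpha$ is about to exceed $k$, or if the entry budget (4.7) is about to be exceeded.

**Theorem 4.1.** *Let $d\ge3$, $\|\mathcal A\|\le1$, $\varepsilon,\mathrm{tol}\in(0,1)$ and $m\in\{2,3,4\}$. SMSCross uses $\mathcal A\times_1\Omega$ for an $m\times n$ Gaussian matrix $\Omega$, and reads*
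$$\tilde O\big(p(r)+r^{7-m}\big)$$
*entries of $\mathcal A$. It returns $\mathcal L$ of rank $\tilde O(r)$ and $\hat{\mathcal A}$ of rank at most $r$. With probability at least $0.9$,*
$$\|\mathcal A-\mathcal L\|\le(1+\varepsilon)(\mathrm{opt}+\mathrm{tol}),\qquad \|\mathcal A-\hat{\mathcal A}\|\le(1+\varepsilon)\,\gamma\,(\mathrm{opt}+\mathrm{tol}),\tag{4.4}$$
*where $\gamma=\sqrt d$ for Tucker and $\gamma=1+2\sqrt{|\mathsf T|}$ in general.*

### 4.1 Analysis of SMSCross

We first study the *ideal run*, in which every event occurs and there is no early exit. It does not involve $G'$. Let $e_t=\|\mathcal R\|^2$ in sweep $t$.

We join the executions of Step 4 into one process, whose clock shows $2^{t+1}-1$ after sweep $t$. Its *history* consists of the times and indices $j$ of its events. For the next two lemmas, fix all random inputs of Steps 5 and 6. These steps do not use $G$, so $\mathcal R$ and $P_1$ are then functions of the history.

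Averaging over $\zeta$, index $j$ fires at rate
$$\lambda_j=\tfrac12\|GQ_1a_j+\mu_j\|^2+v_j,\qquad \mu_j=\mathbb E_\zeta\bar\nu,\quad v_j=\tfrac12\mathbb E_\zeta\|\bar\nu-\mu_j\|^2.\tag{4.5}$$
Both $\mu_j$ and $v_j$ depend only on the history and on the current $GP_1$.

The first lemma shows that reusing $G$ does not produce too many events.

**Lemma 4.2.** *Consider sweeps $0,\dots,t$. Let $N_1$ and $H$ be the number of events and the integrated rate in Step 4, and let $Z=\sum_{i\le t}2^ie_i$. For an absolute constant $\Gamma$,*
$$\mathbb E\big[N_1+H+\tfrac14\|GP_1\|^2\big]\le\Gamma\,\mathbb EZ.$$

*Proof.* Fix a history $(s_l,j_l)$. Let $w_l$ be the unit vector along $Q_1a_{j_l}$ just before event $l$, or zero if that vector vanishes. The nonzero $w_l$ are orthonormal, so for this fixed history the $Gw_l$ are independent. Also $\|GP_1\|^2=\sum_l\|Gw_l\|^2$. Since $\|Q_1a_j\|$ and $\|\bar\nu\|$ are at most $\|\rho_j\|$, the rate at event $l$ satisfies, for every seed,
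$$\lambda\le(1+\|Gw_l\|^2)\,\|\rho_{j_l}\|^2.\tag{4.6}$$

Let $\Gamma=\mathbb E[(1+\|\xi\|^2)e^{1+\|\xi\|^2/4}]$ for $\xi\sim N(0,I_2)$. Apply (P2) and integrate over $G$ first:
$$\mathbb E\exp\big(N_1+H+\tfrac14\|GP_1\|^2-\Gamma Z\big)\le\int_{\text{histories}}e^{-\Gamma Z}\prod_l\Gamma\|\rho_{j_l}\|^2=1.$$
The last integrand is the density of the process with rates $\Gamma\|\rho_j\|^2$. Now use $x\le e^x-1$. $\square$

The second lemma shows that the residual cannot hide from $G$ for long.

**Lemma 4.3.** *Let $M_T=Q_1AA^TQ_1$ at time $T$. Suppose that $AA^T$ has at most $q$ eigenvalues above $\theta>0$, and let $f(x)=\max(x-\theta,0)$. Then*
$$\mathbb E\operatorname{tr}f(M_T)\le q\log(1+T)/T.$$

*Proof.* Fix the history up to time $T$, and write $P,Q,M$ for $P_1,Q_1,M_T$. At an earlier time $s$,
$$GQ_1(s)a_j=GQa_j+G\big(P-P_1(s)\big)a_j.$$
Every index that has fired satisfies $Qa_j=0$. So the product of rates in (P2) depends on $G$ only through $GP$. By (4.5), $H$ equals $\frac T2\|GQA\|^2$ plus a function that is affine in $GQ$ for fixed $GP$.

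By Bayes' rule, given the history and $GP$, the two rows of $GQ$ are Gaussian on the range of $Q$, each with covariance $(I+TM)^{-1}$. Write $Qa_j=\|Qa_j\|w$ with $\|w\|=1$. Then
$$\mathbb E[\lambda_j\mid\text{history},GP]\ge\|Qa_j\|^2\,w^T(I+TM)^{-1}w.$$
Here the two rows of $G$ cancel the factor $\frac12$ in (4.5).

If $j$ fires and $Qa_j\ne0$, then $M$ is replaced by its compression to $w^\perp$. Jensen's inequality, applied to each eigenvector of the compression, shows that $\operatorname{tr}f(M)$ drops by at least $w^Tf(M)w$. As $f$ increases and $(1+Tx)^{-1}$ decreases, Chebyshev's sum inequality gives
$$\big(w^T(I+TM)^{-1}w\big)\big(w^Tf(M)w\big)\ge w^Tf(M)(I+TM)^{-1}w.$$
Summing over $j$, the conditional expected rate of decrease of $\operatorname{tr}f(M)$ is at least $\operatorname{tr}[Mf(M)(I+TM)^{-1}]$. By (P1),
$$\mathbb E[T\operatorname{tr}f(M_T)]\le\int_0^T\mathbb E\operatorname{tr}\big[f(M_s)-sM_sf(M_s)(I+sM_s)^{-1}\big]\,ds=\int_0^T\mathbb E\operatorname{tr}\big[f(M_s)(I+sM_s)^{-1}\big]\,ds.$$
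The eigenvalues of $M_s$ are bounded by those of $AA^T$, which are at most 1. So the last trace is at most $q/(1+s)$. $\square$

Take $\theta=\tau/(\Lambda r)$. The eigenvalues of $AA^T$ beyond the $r$th sum to at most $\tau$, so we may take $q=2\Lambda r$. Moreover, $y_{\{1\}}$ is at most the sum of the $r$ largest eigenvalues of $M_T$, which is at most $r\theta+\operatorname{tr}f(M_T)$. After sweep $t$, therefore,
$$\mathbb Ey_{\{1\}}\le\tau/\Lambda+2\Lambda rJ\,2^{-t}.$$

**Lemma 4.4.** *For $\alpha\ne\{1\}$, after sweep $t$ we have $\mathbb Ey_\alpha\le2\Lambda r\,2^{-t}+4\,\mathbb Ee_t/\Lambda$.*

*Proof.* Condition on everything before node $\alpha$ is processed. This fixes $\mathcal R$, $\Pi_\alpha$ and $V=V_\alpha$. Let $c_f$ be the columns of $R_{(\alpha)}$, and $v_f^T$ the rows of $V$. The numbers of events in the columns are independent Poisson variables. The mean $\mu_f$ for column $f$ is $2^t$ times the sum of squares of its flat entries.

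Call $f$ *good* if $c_f\ne0$ and $\mu_f\ge2^t\|c_f\|^2/\Lambda$. Let $Y$ be the sum of $\hat c\,v_f^T/\mu_f$ over the events in good columns, where $\hat c$ is the vector added at the event. The columns of $Y$ and of $L_{(\alpha)}$ lie in the new $U_\alpha$, so
$$y_\alpha\le\|\Pi_\alpha R_{(\alpha)}V-Y\|^2.$$
By (2.1), $\mathbb E\|\hat c\|^2\le2\|c_f\|^2$. Hence the variance of $Y$ is at most
$$\sum_{f\text{ good}}2\|c_f\|^2\|v_f\|^2/\mu_f\le2\Lambda r\,2^{-t}.$$

The bias is $\Pi_\alpha X_{(\alpha)}V$, where $\mathcal X$ is $\mathcal R$ with its good columns set to zero. If $1\in\alpha$ then $\Pi_\alpha=\Pi_\alpha P_1$. Otherwise $P_1$ fixes the columns of $V$. In both cases the bias has norm at most $\|\mathcal X\times_1P_1\|$.

The flat part of $\mathcal X$ has squared norm at most $e_t/\Lambda$. In a mode-1 fiber, the positions that are not flat satisfy $\sum\ell_i\le1/\Lambda$. Any vector $z$ supported on these positions therefore obeys
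$$\|P_1z\|\le\sum_i|z_i|\sqrt{\ell_i}\le\|z\|/\sqrt\Lambda.$$
Thus $\|\mathcal X\times_1P_1\|\le2\sqrt{e_t/\Lambda}$. $\square$

Let $t_*$ be the least $t$ with $2^t\ge\Lambda b/\tau$. Then $t_*<J$ and $2^{t_*}\le2\Lambda b/\tau$. From now on, all totals refer to sweeps $0,\dots,t_*$.

**Proposition 4.5.** *In the ideal run, $\mathbb EZ\le8b(\Lambda+J)$. With probability at least $0.99$, after sweep $t_*$ we have $\|\mathcal A-\mathcal P\mathcal A_*\|^2\le(1+\varepsilon)\tau$.*

*Proof.* Let $y=\sum_\alpha y_\alpha$ after sweep $t$. The bounds above, Lemma 2.1 and (2.1) give
$$\mathbb Ey\le b2^{-t}+\frac{2d}\Lambda(\tau+4\mathbb Ee_t),\qquad \mathbb Ee_{t+1}\le\tau+\mathbb Ey+\frac{\mathbb Ee_t}\Lambda.$$
Since $9d/\Lambda\le1/4$ and $e_0\le1$, induction gives $\mathbb Ee_t\le2\tau+4b2^{-t}$. Summing yields the bound on $\mathbb EZ$. At $t=t_*$ we obtain $\mathbb Ey\le27d\tau/\Lambda$. Markov's inequality and Lemma 2.1 finish the proof. $\square$

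### 4.2 Generating the events from the sketch

Let $g'$ be the first row of $G'$. The sketch matrix and the proposal rates $\pi_j$ are as follows.

| $m$ | rows of $\Omega$ | $\pi_j$ | $\eta$ |
|---|---|---|---|
| 4 | $G$ and $G'$ | $k\lVert G'\rho_j\rVert^2$ | $0$ |
| 3 | $G$ and $g'$ | $k^2(g'\rho_j)^2$ | $0$ |
| 2 | $G+k^{-1/2}G'$ | $k^2\lVert\Omega\rho_j\rVert^2$ | $k^{-1/2}$ |

In each case, all $\pi_j$ and all $(G+\eta G')\rho_j$ can be computed from $\Omega A-\Omega L_{(1)}$. For $m=2$, the splitting of $\Omega$ into $G$ and $G'$ can be drawn after the sketch is taken. So no sketch requires prior knowledge of $r$.

> **Algorithm 2.** A Poisson point of height $u$ is processed in three stages.
>
> 1. Generate it only if $u\le\pi$. Here $\pi=\pi_j$ in Step 4, and $\pi=\Lambda\ell_i\pi_j$ in Step 5.
> 2. Discard it unless $u\le\sigma$. In Step 4, $\sigma=\|(G+\eta G')\rho_j-h\|^2$. In Step 5, $\sigma=\rho_j(i)^2$.
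> 3. Read the whole fiber $a_j$, compute $\lambda$, and accept the point if $u\le\lambda$.

We run Algorithm 2 and the ideal run with the same random inputs. They agree until an ideal event is *missed*, meaning that its height exceeds $\pi$ or $\sigma$.

**Proposition 4.6.** *With probability at least $0.98$, SMSCross agrees with the ideal run through sweep $t_*$, keeps all dimensions at most $k$, and reads at most*
$$C_2\big(\Lambda J\,p(k)+(d\Lambda+\log k)\,k^{7-m}\big)\tag{4.7}$$
*entries in these sweeps. Here $C_2$ is an absolute constant.*

*Proof.* Evaluate all quantities along the ideal run. Let $N$ be the total number of events, and put
$$X=\int\|GQ_1A\|^2\,ds,\qquad Z'=\sum_t2^t\|G'R_{(1)}\|^2,\qquad \Xi=N+\|GP_1\|^2+H+X+dZ+Z'.$$
We have $X\le4H+2Z$ by (4.2), and $\mathbb E(N-N_1)\le2d\,\mathbb EZ$ by (4.3). Since $G'$ is independent of the ideal run, $\mathbb EZ'=2\mathbb EZ$. Lemma 4.2 and Proposition 4.5 now give $\mathbb E\Xi\le k/1000$, if $C_1$ is large enough.

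*Misses at stage 1.* Condition on $G$ and the ideal run. Bounding the Gaussian density by its maximum gives, for each $m$ and all $c\ge1$,
$$\mathbb P_{G'}\big(\pi_j<c\|\rho_j\|^2\big)\le c/k.$$
By (4.6), a miss in Step 4 requires $\pi_j<c\|\rho_j\|^2$ with $c=1+\|Gw_l\|^2$. By flatness, a miss in Step 5 requires the same with $c=1$. So the expected number of misses is at most $\mathbb E[N+\|GP_1\|^2]/k$.

*Misses at stage 2.* There are none in Step 5. In Step 4,
$$\sigma=\|GQ_1a_j+\nu+\eta G'\rho_j\|^2.$$
If $\nu=\bar\nu$, then $\lambda-\sigma\le\eta^2\|G'\rho_j\|^2$. Otherwise $\lambda=\frac12\|GQ_1a_j\|^2$. By (P1) and (4.1), the expected number of misses is at most $\mathbb E[Z'+X]/k$.

Thus, with probability at least $0.998$, nothing is missed and $\Xi\le k$. In particular, all dimensions are at most $k$.

*Entries read.* Suppose that $\Xi\le k$, and let $\Theta=\sum_t2^t\sum_j\pi_j$. For $m=4$ we have $\Theta=kZ'$, and for $m=3$ we have $\Theta\le k^2Z'$. For $m=2$, write $\Omega\rho_j=GQ_1a_j+GP_1\rho_j+\eta G'\rho_j$ to get
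$$\Theta\le3k^2\big(X+\|GP_1\|^2Z+Z'/k\big).$$
Hence $\Theta\le9k^{6-m}$ in every case.

At stage 2, the points of Step 4 have integrated rate $\Theta$ and cost $O(k\log k)$ entries each. Those of Step 5 have integrated rate at most $2d\Lambda k\Theta$, because $\sum_i\ell_i\le k$. They cost one entry each.

In Step 4, $\sigma\le4\lambda+2\eta^2\|G'\rho_j\|^2$ whenever $\nu=\bar\nu$. So the points of both steps that reach stage 3 have integrated rate at most
$$4H+2Z'/k+k^{-4}\Theta+2dZ=O(k).$$
They cost $n$ entries each. By (P3), except with probability $0.01$, the three counts are at most a constant times these bounds on their rates.

Finally, an event at $\alpha$ costs $\dim W_\alpha\le n^{f_\alpha}k^{c_\alpha}$ entries, and Step 6 costs $\Lambda\dim W_D$. Since $nk\le p(k)$, the total is at most (4.7). $\square$

*Proof of Theorem 4.1.* The exit rule enforces the budget, and Step 7 adds at most $\Lambda Jp(k)$ entries.

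With probability at least $0.97$, the conclusions of Propositions 4.5 and 4.6 both hold. Let $\mathcal B$ be the tensor $\mathcal P\mathcal A_*$ after sweep $t_*$, so that
$$\|\mathcal A-\mathcal B\|\le\sqrt{(1+\varepsilon)\tau}\le(1+\varepsilon/2)\sqrt\tau.$$
The subspaces only grow. Hence $\mathcal B$ lies in the range of the final $\mathcal P$, whatever happens in later sweeps.

Let $\delta_i$ be the conditional expectation of $\|\mathcal L-\mathcal P\mathcal A\|^2$ after $i$ repetitions in Step 7. By (2.1), $\delta_{i+1}\le(\delta_i+2\tau)/\Lambda$. Since $\delta_0\le1$ and $\Lambda^{1-J}\le\mathrm{tol}^2$, we get $\delta_J\le5\tau/\Lambda$. So with probability at least $0.99$,
$$\delta:=\|\mathcal L-\mathcal P\mathcal A\|\le\varepsilon\sqrt\tau/4.$$
This gives the first bound in (4.4). For a general format, the second follows from
$$\|\mathcal L-\hat{\mathcal A}\|\le\sqrt{|\mathsf T|}\,\big(\|\mathcal L-\mathcal A\|+\mathrm{opt}\big).$$

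For Tucker, $\mathcal B$ has rank at most $r$, so $\|\mathcal P\mathcal A-\hat{\mathcal A}\|\le\sqrt d\,\|\mathcal P\mathcal A-\mathcal B\|+2\sqrt d\,\delta$. Both $\mathcal B$ and $\hat{\mathcal A}$ lie in the range of $\mathcal P$. Pythagoras' theorem then gives
$$\|\mathcal A-\hat{\mathcal A}\|\le\sqrt d\,\|\mathcal A-\mathcal B\|+2\sqrt d\,\delta\le(1+\varepsilon)\sqrt{d\tau}.\qquad\square$$

### 4.3 Variants of SMSCross

In the *plain variant*, every node, including $\{1\}$, is treated as in Step 5, and every entry $x$ fires at rate $\mathcal R_x^2$. All nonzero columns are then good, so the estimator in Lemma 4.4 has no bias. Proposition 4.5 still holds, and the expected number of events is at most $2d\,\mathbb EZ\le k/500$.

**Theorem 4.7.** *For $d\ge2$, the guarantee (4.4) can be achieved with probability at least $0.9$ in either of two ways:*

1. *from two contractions and $\tilde O(p(r)+nr^2)$ entries;*
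2. *from a linear sketch of $\tilde O(r\log^2n)$ numbers, whose map is drawn independently of $\mathcal A$, and $\tilde O(p(r))$ entries.*

*Proof.* It suffices to reproduce the ideal plain run through sweep $t_*$ within these budgets. The exit rule and the last steps are as before.

(1) For each node, propose fiber $j$ at rate $k\|G'\rho_j\|^2$ and read it. Accept it if $u\le\|\rho_j\|^2$, and then choose one of its entries with probability proportional to its square. Each ideal event is missed with probability at most $1/k$. The expected number of proposals is at most $4dk\,\mathbb EZ=O(k^2)$.

(2) We use the following property of CountSketch [24]. From $O(s\log(N/\delta))$ random linear measurements of a fixed $v\in\mathbb R^N$, with probability $1-\delta$ one obtains $\hat v$ with $\|\hat v-v\|_\infty^2\le\|v_{-s}\|^2/s$. Here $v_{-s}$ is $v$ without its $s$ largest entries in magnitude.

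Let $N=n^d$ and $\delta=1/(200dJ)$. For each sweep and node, draw independent standard exponential variables $E_x$, and store a CountSketch of $(\mathcal A_x/\sqrt{E_x})_x$. By linearity we can later form the CountSketch of $v_x=\mathcal R_x/\sqrt{E_x}$.

Put $z_x=2^t\mathcal R_x^2$. Realize the events by letting entry $x$ fire $1+\mathrm{Poisson}(z_x-E_x)$ times if $E_x\le z_x$, and never otherwise. We must then find the set $S=\{x:2^tv_x^2\ge1\}$. Given $\mathcal R$, we have $\mathbb E|S|\le2^te_t$ and
$$\mathbb E\sum_{x\notin S}2^tv_x^2\le\sum_xz_x\big(1+\log^+(1/z_x)\big)\le2^te_t(1+\log N)+1.$$
Take $s$ to be a large multiple of $k\log N$. With probability $0.99$, the quantity $|S|+\sum_{x\notin S}2^tv_x^2$ is then at most $s/16$ for all nodes and all $t\le t_*$.

With probability $0.99$ all the CountSketches succeed, so $\|\hat v-v\|_\infty\le2^{-t/2}/4$. The set $\{x:|\hat v_x|\ge\frac34 2^{-t/2}\}$ then contains $S$. Its members have $2^tv_x^2\ge1/4$, so there are at most $s$ of them. Reading these entries identifies $S$. $\square$

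### 4.4 Computational complexity

Table 1 compares the ways in which the algorithms access $\mathcal A$.

**Table 1.** Access to $\mathcal A$ for a rank-$r$ Tucker approximation, with $d\ge3$ fixed.

| algorithm | sketch | entries read afterwards |
|---|---|---|
| one-pass methods [7–9] | $\Omega(nr+r^d)$ numbers | none |
| RTSMS [4] | about $1.5r$ contractions | $O(nr)$ |
| IterativeCUR on $A_{(1)}$ [15] | $O(1)$ contractions | at least $rn^{d-1}$ |
| Theorem 4.1 | 4 contractions | $\tilde O(nr+r^d)$ |
| Theorem 4.1 | 2 contractions | $\tilde O(nr+r^d+r^5)$ |
| Theorem 4.7(2) | $\tilde O(r\log^2n)$ numbers | $\tilde O(nr+r^d)$ |

For a dense Tucker problem, the sketch in Theorem 4.1 takes $2mn^d$ flops. Each sweep takes $O(kn^{d-1})$ further operations to form $\mathcal L\times_1\Omega$. The remaining work is $n$ times a polynomial in $k$.

Theorem 4.7(2) saves measurements but not arithmetic, since sketching $\mathcal L$ visits all $n^d$ positions. The description of its random map is not counted in the sketch size.

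## 5. Lower bounds

Let $\kappa\ge1$ and $\mathrm{tol}=1/(100\kappa r)$. Call an algorithm *$\kappa$-accurate* if, for every $\mathcal A$ with $\|\mathcal A\|\le1$, its output $\hat{\mathcal A}$ has error at most $\kappa(\mathrm{opt}+\mathrm{tol})$ with probability at least $2/3$. The output may have any rank, and all queries may be adaptive.

**Theorem 5.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $C\kappa\le r\le n$ with $n$ even, and suppose that a $\kappa$-accurate algorithm reads at most $q$ entries.*

1. *If $d\ge3$ and it makes $m\le r/4$ contractions, then $q\ge p(r)/(8d)$ in the Tucker, HT and TT formats.*
2. *If $d\ge3$ and it makes one contraction, then $q\ge c\,nr^2/\kappa^2$.*
3. *If $d\ge2$, it takes $M$ arbitrary linear measurements, and $q\le n^d/16$, then $M\ge c\,r/\kappa^2$.*

The hard inputs for parts 2 and 3 are spikes in Gaussian noise, as in sparse recovery [26].

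**Lemma 5.2.** *A deterministic algorithm makes a bounded number of adaptive linear measurements of $s+w\in\mathbb R^N$, where $w\sim N(0,\sigma^2I)$. Let $\Pi$ project onto the span of the functionals it uses. For every vector $v$ and every event $\mathcal E$ determined by the answers,*
$$\tfrac12\big(\mathbb P_{s+v}(\mathcal E)+\mathbb P_{s-v}(\mathcal E)\big)\ge\mathbb E_s\big[1_{\mathcal E}\,e^{-\|\Pi v\|^2/(2\sigma^2)}\big].$$

*Proof.* Orthonormalize the functionals as they are asked. Given the earlier answers, each answer is Gaussian with variance $\sigma^2$. The likelihood ratio of the answers under $s\pm v$ to those under $s$ is therefore
$$\exp\big(\pm\langle\Pi v,w\rangle/\sigma^2-\|\Pi v\|^2/(2\sigma^2)\big).$$
Average over the two signs and use $\cosh\ge1$. $\square$

*Proof of Theorem 5.1.* After rescaling, the algorithm has error at most $\kappa\,\mathrm{opt}+1/50$ on inputs of norm at most $2r$. Lemma 5.2 extends to randomized algorithms by averaging.

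(1) Consider tensors supported on a box, with all unlisted indices equal to 1. They have rank at most $r$ for the following boxes:

- $[n]\times[r]$ and $[r]^3$, in every format;
- $[r]^d$, for Tucker;
- $[r]\times[n]\times[r]$, for TT.

In each of the three formats, one of these boxes has $N\ge p(r)/(2d)$ entries. Fill it with independent $N(0,1/N)$ variables. The contractions reveal at most $mN/r\le N/4$ functionals. If $q\le N/4$, then given all answers the input remains Gaussian with variance $1/N$ in at least $N/2$ dimensions. As $N$ is large, the error exceeds $1/50$ with probability close to 1, a contradiction.

For the other parts, put $\beta=1/(100\kappa)$. Let $s$ have rank at most $r$ and $\|s\|\le\sqrt r$. Add Gaussian noise $w$ on $N$ entries, with $N\sigma^2=\beta^2z$ and $z\in\{1,r\}$. Then $\mathrm{opt}\le\|w\|$, and $\|w\|\le5\beta\sqrt z$ with probability at least $0.96$. Hence
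$$\mathbb P_s\big(\|\hat{\mathcal A}-s\|\le0.12\sqrt z\big)\ge0.6.\tag{5.1}$$

(2) Take $z=1$. Work on $K\ge8$ mode-1 fibers, so that $N=nK$, and suppose that $q\le N/8$. Split each fiber into pairs of entries. Let $v_1,\dots,v_r$ be uniformly random unit vectors supported on distinct random pairs, and let $s=\sum_iv_i$.

The events $\mathcal E_i=\{\|\hat{\mathcal A}-(s-v_i)\|\le1/4\}$ are disjoint. By symmetry, $\mathbb P(\mathcal E_r)\le1/r$.

Now fix $v_1,\dots,v_{r-1}$ and run the algorithm on the noisy input without $v_r$. By (5.1), $\mathcal E_r$ then has probability at least $0.6$. On the unread entries of each fiber, $\Pi$ has rank at most one. So a unit vector $v$ on an unread pair satisfies $\|\Pi v\|^2=\ell\cos^2\phi$. Here $\phi$ is its angle to a fixed direction, and the weights $\ell$ of the unread pairs sum to at most $K$.

At least $N/4$ pairs are unread and unoccupied, and at least $N/8$ of those have $\ell\le8/n$. For every sequence of answers, therefore,
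$$\mathbb P_{v_r}\big(\|\Pi v_r\|^2\le\sigma^2\big)\ge\frac14\cdot\frac2\pi\cdot\frac\beta{\sqrt{8K}}.$$
Lemma 5.2 gives $1/r\ge c'\beta/\sqrt K$ for an absolute constant $c'\in(0,1)$. This is false for $K=\lfloor(c'\beta r)^2/2\rfloor$, which lies between 8 and $n^{d-1}$ when $C$ is large. Hence $q>nK/8$.

(3) Take $z=r$ and $N=n^d$. Let $s$ have random signs at $r$ distinct random positions $x_1,\dots,x_r$, and be zero elsewhere. Let $S=\{x:|\hat{\mathcal A}_x|\ge1/2\}$ if this set has at most $2r$ elements, and $S=\emptyset$ otherwise. On the event in (5.1), $S$ contains at least $0.94r$ of the positions. So $\mathbb P(x_r\in S)>1/2$.

Apply Lemma 5.2 with the last spike removed. Its position is then independent of the answers, and is uniform on at least $N/2$ entries. The diagonal of $\Pi$ sums to at most $M$ over the unread entries. Using $e^{-x}\ge1-x$, we obtain
$$\frac12<\mathbb P(x_r\in S)\le\frac{2r+q+M/(2\sigma^2)}{N/2}\le\frac14+\frac M{\beta^2r}.$$
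Hence $M\ge\beta^2r/4$. $\square$

For Tucker problems of fixed order with $n\ge r^{\max(4,d-1)}$, Theorems 4.1 and 5.1 show that two is exactly the least number of contractions that allows $\tilde O(nr)$ entries.

We do not know whether two contractions suffice for Tucker with $d\in\{3,4\}$, or for HT, when $n$ is small. We also do not know whether the factors $\log(1/\mathrm{tol})$ can be removed. The constants in the analysis are large, and we make no claim about practical speed or floating-point stability.
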